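# How Small a Decay Can Random Seeds Certify? Confidence Bounds at the Instance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

On how many instances is a larger model truly worse than a smaller one? Zhong et al. (2021) bound this fraction from below, in expectation and for independent training runs. We show that with $n$ seeds their bound needs accuracy gaps of order $n^{-1/2}$, however large the evaluation set. We construct a finite-sample *confidence* bound that allows shared pretraining seeds and arbitrary dependence between instances. It captures gaps of order $(n\log(e/\rho))^{-1/2}+n^{-2/3}$, where $\rho$ is the unknown strength of that dependence. For $N$ independent instances with $\log N\le n^{1/3}$, this rate is optimal even among methods that may assume independence. For bounds in expectation, we obtain the optimal rate for all $n$ and $N$. Our main tool turns a high-variance unbiased estimator into a confidence bound by minimizing it over subsamples.

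## 1 Introduction

Scaling up a model raises its average accuracy, but some instances can get worse. Zhong et al. (2021) call these instances *decaying*. They count the instances whose estimated accuracy change is at most $t$, and subtract the same count for a baseline that mixes the two model sizes. Their Theorem 1 states that, for independent seeds and each fixed $t$,

$$\mathrm{Decay}\ \ge\ \mathbb E\big[\widehat{\mathrm{Decay}}(t)-\mathrm{Decay}'(t)\big].\tag{1}$$

This inequality does not certify the number obtained in a single experiment. As its authors explain, it also covers neither a threshold chosen from the data nor finetuning runs that share a pretrained model. Can one bound remove these restrictions and also detect smaller decays?

Earlier work offers either sensitivity or robustness. For independent instances, Meinshausen and Rice (2006) and Brennan et al. (2020) give confidence bounds on the fraction of non-null effects. Under the same assumption, Tian et al. (2017) and Vinayak et al. (2019) recover a population of binomial parameters, or of their changes, more finely than any single parameter can be estimated. The latter obtain the Wasserstein rates $1/n$ and $1/\sqrt{n\log N}$. In our setting, however, one seed affects every instance at once.

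Closed testing can tolerate arbitrarily dependent $p$-values (Goeman and Solari, 2011; Tian et al., 2023), but we show that this generality forces the scale $n^{-1/2}$. Permutation bounds adapt to dependence (Meinshausen and Bühlmann, 2005; Hemerik et al., 2019). They require an invariance of the joint null distribution, which equal accuracies do not imply.

We obtain the rate of the independent case with a guarantee that assumes only independent pretraining runs (Section 4). To our knowledge, no earlier finite-sample confidence bound passes $n^{-1/2}$ in this generality.

## 2 Seeds, Instances, and Predictions

There are $N$ fixed evaluation instances and $n$ pretrained models of each size. Each model is finetuned a fixed number of times, and its score on an instance is its average correctness over these runs. Let $Z_{j,i}$ be the score of the $j$th smaller model on instance $i$ minus that of the $j$th larger model. Our only assumption is that

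$$Z_1,\dots,Z_n\ \text{ are i.i.d. vectors in }[-1,1]^N.$$

**Notation.** We write $\langle v_i\rangle=\frac1N\sum_i v_i$. The accuracy lost on instance $i$ is $\mu_i=\mathbb EZ_{1,i}$, and

$$\mathrm{Decay}=\langle\mathbf 1[\mu_i>0]\rangle,\qquad \mathrm{Decay}_\delta=\langle\mathbf 1[\mu_i\ge\delta]\rangle.$$

We measure dependence by $\rho=\|\Sigma\|_{\rm op}/N$, where $\Sigma=\mathrm{Cov}(Z_1)$. Always $\rho\le1$, and $\rho\le1/N$ for uncorrelated instances. Statistics may use auxiliary randomness. The letters $c,C,C_0,C_1$ denote positive absolute constants.

## 3 Comparing Lower Bounds

Zero is a valid lower bound, so we need a measure of tightness. Fix a tolerance $\varepsilon$ and put $\ell=\log(1/\varepsilon)$. We say that a statistic $L$ **resolves** the gap $\delta$ if

$$\mathbb E(\mathrm{Decay}_\delta-L)_+\le9\varepsilon.$$

Such a statistic accounts for nearly all instances that lose at least $\delta$ in accuracy. The factor 9 is only a convenience. The next result, proved in Appendix C, limits the existing robust methods.

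**Proposition 1.** *Suppose there is one finetuning run per model, all correctness indicators are independent, and every instance has accuracy $(1+\delta)/2$ for the smaller size and $(1-\delta)/2$ for the larger. Thus $\mathrm{Decay}_\delta=1$.*

*(i) For even $n$ and every $t$, the right side of (1) is at most $1-\frac12(1-\delta^2)^n$. Maximizing over $t$ inside the expectation adds at most $C/\sqrt N$.*

*(ii) Let $L$ satisfy $\mathbb P[L>\mathrm{Decay}]\le\alpha$ for all accuracies and every coupling of the $N$ per-instance samples. If $\delta\le1/(2\sqrt n)$, then in the example above $\mathbb P[L>2/3]\le2\alpha+2e^{-N/18}$.*

Part (ii) covers every bound that is valid for arbitrarily dependent per-instance $p$-values.

The statistic in (1) can also overshoot badly. If all instances are copies of one on which both accuracies are $1/2$, then $\mathrm{Decay}=0$. Yet at $t=0$ the statistic equals 1 with probability tending to $1/4$, by the central limit theorem.

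## 4 Certifying the Decaying Instances

Appendix A gives the formal version of our main result, with explicit dependence on $\alpha$ and $\varepsilon$.

**Theorem 1.** (Informal) *Fix $\alpha$ and $\varepsilon$.*

*(a) There is a statistic $L^*\in[0,1]$, which takes neither a threshold nor $\rho$ as input, such that for every distribution*

$$\mathbb P[\mathrm{Decay}\ge L^*]\ge1-\alpha,$$

*and $L^*$ resolves a gap of order $(n\log(e/\rho))^{-1/2}+n^{-2/3}$.*

*(b) For every $\bar\rho\in(0,1]$ there is a statistic $L^\circ$ with $\mathrm{Decay}\ge\mathbb EL^\circ$ for every distribution. Whenever $\rho\le\bar\rho$, it resolves a gap of order $(n\log(e/\bar\rho))^{-1/2}+n^{-1}$.*

**Proof Sketch.** We place a polynomial $f$ just below the step function $\mathbf 1[x>0]$ and estimate $\langle f(\mu_i)\rangle$ without bias. This is a standard approach to nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011), with a Fourier analogue due to Jin (2008). Degree $D$ resolves gaps of order $1/D$, with variance at most $\rho e^{CD^2/n}$.

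A naïve confidence bound would subtract a few estimated standard errors. But a small sample can hide rare seeds, and the estimator can amplify their effect exponentially.

We instead report the estimator's *minimum* over many subsamples, each of which uses only a few seeds from a reserved set. Consider the event that this minimum is too large. On this event, the estimate computed from the whole reserved set is almost certainly too large as well. The event is therefore correlated with that estimate's error.

On the other hand, the event is a conjunction of conditions that each involve few reserved seeds. Håstad's switching lemma implies that such an event has little correlation with the error. Hence it must be rare. The failure probabilities grow geometrically along dyadic values of $D$, so we can also maximize over $D$. $\square$

### 4.1 Optimality

**Theorem 2.** *There is $c>0$ such that the following holds for all $n,N\ge1$ and $\varepsilon\le c$. Suppose that, on all distributions with $N$ independent instances, $L$ resolves $\delta$ and satisfies either $\mathbb EL\le\mathrm{Decay}$ or $\mathbb P[L>\mathrm{Decay}]\le1/4$. Then*

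$$\delta>c\min\Big\{1,\ \frac{\ell}{\sqrt{n\log(N/\varepsilon)}}+\frac\ell n\Big\}.$$

The proof is in Appendix B. This bound matches Theorem 1(b), including its dependence on $\varepsilon$. For fixed $\alpha$ and $\varepsilon$, it matches Theorem 1(a) whenever $\log N\le n^{1/3}$.

| Bound | Guarantee | Gap resolved on $N$ independent instances |
|---|---|---|
| Zhong et al. (2021) | expectation | at best $n^{-1/2}$ |
| Methods for arbitrarily dependent $p$-values | confidence | at best $n^{-1/2}$ |
| Theorem 1(a) | confidence | $(n\log N)^{-1/2}+n^{-2/3}$ |
| Theorem 1(b) | expectation | $(n\log N)^{-1/2}+n^{-1}$ |
| Any method, even assuming independence | either | at best $(n\log N)^{-1/2}+n^{-1}$ |

*Table 1: Orders of magnitude for fixed small $\alpha,\varepsilon$ and large $N$. The first four bounds remain valid for dependent instances.*

## 5 Discussion and Future Directions

With enough weakly dependent instances, the number of pretraining runs needed to resolve a gap $\delta$ falls from order $\delta^{-2}$ to $\delta^{-3/2}$ for a confidence bound, and to $\delta^{-1}$ in expectation. Two limitations remain.

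**Very Weak Dependence.** When $\log(1/\rho)\gg n^{1/3}$, our upper and lower bounds for confidence statements differ. We do not know whether the term $n^{-2/3}$ is necessary.

**Constants and Computation.** We improve the guarantee and the rate, but we do not claim a larger numerical bound on every dataset. Our constants are large, and the minimum is expensive to compute. With ten seeds, $L^*$ reduces to an elementary threshold bound, so we do not revise the empirical estimates of Zhong et al.

## A Proof of Theorem 1

**Formal Setup.** Let $n,N\ge1$, $0<\alpha\le1/4$ and $0<\varepsilon\le\alpha/4$. Put $\Lambda=\log(1/(\rho\varepsilon))$, with $\Lambda=\infty$ if $\rho=0$. We prove the following two statements.

*(a) There is $L^*\in[0,1]$, built from the data, $\alpha$ and $\varepsilon$, such that for every distribution $\mathbb P[L^*>\mathrm{Decay}]\le\alpha$, and $L^*$ resolves*

$$C\ell\Big(\frac1{\sqrt{n\Lambda}}+\frac1{(\alpha n^2)^{1/3}}+\frac{\ell}{\alpha n}\Big).$$

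*(b) For $\bar\rho\in(0,1]$ and $\bar\Lambda=\log(1/(\bar\rho\varepsilon))$, there is $L^\circ$ with $\mathbb EL^\circ\le\mathrm{Decay}$ for every distribution. Whenever $\rho\le\bar\rho$, it resolves $C\ell\big((n\bar\Lambda)^{-1/2}+n^{-1}\big)$.*

**Proof.** Let $t=2\sqrt{\ell/n}$ and $L_0=\langle\mathbf 1[\frac1n\sum_jZ_{j,i}>t]\rangle-\varepsilon$. By Hoeffding's inequality, an instance with $\mu_i\le0$ is counted with probability at most $\varepsilon^2$. An instance with $\mu_i\ge2t$ is missed with probability at most $\varepsilon^2$. Hence $\mathbb EL_0\le\mathrm{Decay}$, and $L_0$ resolves $4\sqrt{\ell/n}$. Markov's inequality gives $\mathbb P[L_0>\mathrm{Decay}]\le\varepsilon$.

For smaller gaps we use the statistics $L_D$ of Lemma 1 below. Put $C_1=4C_0+3$. For $D$ in the range of that lemma,

$$\Lambda\ge C_1\ell\ \text{ and }\ D^2\le n\Lambda/C_1\quad\Longrightarrow\quad L_D\text{ resolves }\ell/D.\tag{2}$$

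Indeed, $\sqrt\rho=e^{(\ell-\Lambda)/2}$, so the last term of (4) is then at most $\varepsilon$.

(a) Let $D_{\max}=c\min\{(\alpha n^2)^{1/3},\alpha n/\ell\}$ with $c\le1/300$. Let $\mathcal D$ consist of the numbers $2^k\sqrt n\le D_{\max}$, for $k=0,1,\dots$. If $\mathcal D$ is nonempty then $\ell\le\sqrt n$, so Lemma 1 applies to every $D\in\mathcal D$.

Define $L^*$ as the maximum of $L_0$ and all $L_D$ with $D\in\mathcal D$, clipped to $[0,1]$. For small enough $c$, a union bound and (3) give

$$\mathbb P[L^*>\mathrm{Decay}]\le\varepsilon+2C_0(c+c^3)\alpha+\varepsilon\sum_{k\ge0}e^{-4^k}\le\alpha.$$

Put $D'=\min\{D_{\max},\sqrt{n\Lambda/C_1}\}$. If $D'<\sqrt{n\ell}$, then $L_0$ resolves $4\ell/D'$. Otherwise $\Lambda\ge C_1\ell$, and (2) applies to the grid point in $(D'/2,D']$. In both cases $L^*$ resolves $4\ell/D'$, which proves (a).

(b) Put $D'=\min\{n/300,(n\bar\Lambda/C_1)^{1/2}\}$. If $D'<\sqrt{n\ell}$, take $L^\circ=L_0$. Otherwise $D'\ge\ell$ and $\bar\Lambda\ge C_1\ell$, and we take $L^\circ=L_{D'}$. Both choices satisfy $\mathbb EL^\circ\le\mathrm{Decay}$, and both resolve $4\ell/D'$ when $\Lambda\ge\bar\Lambda$. $\square$

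### A.1 A Bound at One Scale

**Lemma 1.** *For $\ell\le D\le n/300$ there is a statistic $L_D$ such that, for every distribution, $\mathbb EL_D\le\mathrm{Decay}$ and*

$$\mathbb P[L_D>\mathrm{Decay}]\le C_0\Big(\frac{D\ell}n+\frac{D^3}{n^2}\Big)+\varepsilon e^{-D^2/n},\tag{3}$$

$$\mathbb E(\mathrm{Decay}_{\ell/D}-L_D)_+\le8\varepsilon+\sqrt\rho\,e^{C_0(\ell+D^2/n)}.\tag{4}$$

**Proof.** Take the polynomial $f(x)=\sum_ka_kx^k$ and its slack $s$ from Lemma 2. Let $d=\lfloor n/4\rfloor$, so that $d\ge n/5$ and $\deg f\le d/2$. For $z_1,\dots,z_d\in[-1,1]^N$, define

$$h(z_1,\dots,z_d)=\Big\langle\sum_{U\subseteq[d]}a_{|U|}\binom d{|U|}^{-1}\prod_{j\in U}z_{j,i}\Big\rangle.$$

A symmetric multi-affine function of $d$ real variables is determined by its values on the diagonal. Taylor's formula at $\mu_i$ therefore gives $h=\theta+\sum_{U\ne\emptyset}h_U$, where $\theta=\langle f(\mu_i)\rangle$ and, for $k=|U|$,

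$$h_U=\frac1{(d)_k}\Big\langle f^{(k)}(\mu_i)\prod_{j\in U}(z_{j,i}-\mu_i)\Big\rangle.$$

Here $(d)_k=d(d-1)\cdots(d-k+1)$, which is at least $(d/2)^k$ for $k\le\deg f$. Each $h_U$ has mean zero in each of its arguments.

Let $\eta=\mathrm{Decay}-\theta=\langle s(\mu_i)\rangle>0$ and $\lambda=160D/d$. Lemma 2 and $|z_{j,i}-\mu_i|\le2$ give

$$|h_U|\le\eta\lambda^{|U|}.$$

Next let $v_i=f^{(k)}(\mu_i)$, so $|v_i|\le2(40D)^k$. For positive semidefinite $A,B$, the Schur product theorem gives $\|A\circ B\|_{\rm op}\le\max_iA_{ii}\,\|B\|_{\rm op}$, where $\circ$ is the entrywise product. Since $\Sigma_{ii}\le1$, we have $\|\Sigma^{\circ k}\|_{\rm op}\le N\rho$. Hence

$$\mathbb Eh_U^2=\frac{v^\top\Sigma^{\circ k}v}{N^2(d)_k^2}\le4\rho(\lambda/2)^{2k}\le\rho\lambda^{2k}.$$

Put $\kappa=d\lambda^2$, so that $D^2/n\le\kappa\le CD^2/n$. Let $L_D$ be the statistic of Lemma 3 with $w=\lceil15(\ell+\kappa)\rceil$. Then $\mathbb EL_D\le\theta\le\mathrm{Decay}$. Since $\ell\ge2$, we have $4e^{\kappa/2}2^{-w/6}\le\varepsilon e^{-\kappa}$, and (5) gives (3).

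Finally, (6) gives $\mathbb E(L_D-\theta)^2\le8^w\rho(1+3\lambda^2)^d\le8^w\rho e^{3\kappa}$. Together with $\theta\ge\mathrm{Decay}_{\ell/D}-8\varepsilon$, this gives (4). $\square$

### A.2 A Polynomial Below the Step Function

**Lemma 2.** *Let $\varepsilon\le1/8$, $D\ge\ell$ and $\delta=\ell/D$. There is a polynomial $f$ of degree at most $33D$ such that, with $s(x)=\mathbf 1[x>0]-f(x)$, all $x\in[-1,1]$ and $k\ge1$ satisfy*

$$f(x)\ge\mathbf 1[x\ge\delta]-8\varepsilon,\qquad\varepsilon\le s(x)\le2,\qquad|f^{(k)}(x)|\le(40D)^ks(x).$$

**Proof.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put

$$\tau=\frac\delta{4\sqrt\ell},\quad u=\frac{x-\delta/2}\tau,\quad G(x)=\Phi(u),\quad Q=\Phi(-|u|),\quad\Omega=8D=\frac{2\sqrt\ell}\tau.$$

For $x\notin(0,\delta)$ we have $|u|\ge2\sqrt\ell$, and so $Q\le\varepsilon$.

*Derivatives of $G$.* The Hermite polynomials satisfy $|\mathrm{He}_j(u)|=|\mathbb E(u+\mathrm i\xi)^j|\le(|u|+\sqrt j)^j$, where $\xi$ is standard normal. For $1\le k\le\ell$ this gives

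$$|G^{(k)}(x)|\le\tau^{-k}(|u|+\sqrt\ell)^{k-1}\varphi(u)\le(3\Omega/2)^k(Q+\varepsilon).$$

For $|u|\le2\sqrt\ell$, the second inequality follows from $\varphi(u)\le(1+|u|)Q$. For larger $|u|$, the middle expression is decreasing, so it is at most its value at $2\sqrt\ell$, which is at most $(3\Omega/2)^k\varepsilon$.

*Removing high frequencies.* Define

$$g(x)=\frac12+\frac1\pi\int_0^\Omega\frac{\sin(t(x-\delta/2))}t\,e^{-\tau^2t^2/2}\,dt.$$

Integrating up to $\infty$ instead gives $G$. Thus for $0\le k\le\ell$,

$$|g^{(k)}-G^{(k)}|\le\Omega^k\int_1^\infty v^{k-1}e^{-2\ell v^2}dv\le\Omega^ke^{-2\ell}\int_0^\infty e^{-3\ell r}dr\le\Omega^k\varepsilon.$$

Also $|g^{(k)}|\le\Omega^k$ for every $k\ge1$, and this is at most $(e\Omega)^k\varepsilon$ when $k>\ell$. Therefore $|g^{(k)}|\le(3\Omega)^k(Q+\varepsilon)$ for all $k\ge1$.

*Passing to a polynomial.* Let $p$ be the Taylor polynomial of $g$ at 0 of degree $m=\lceil4\Omega\rceil\le33D$. For $0\le k\le m$ and $|x|\le1$,

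$$|p^{(k)}-g^{(k)}|\le\frac{\Omega^{m+1}}{(m+1-k)!}\le(2\Omega)^k2^{-m}e^{2\Omega}\le(2\Omega)^k\varepsilon.$$

Set $f=p-5\varepsilon$. Then $G-7\varepsilon\le f\le G-3\varepsilon$, and $|f^{(k)}|\le(5\Omega)^k(Q+\varepsilon)$ for $k\ge1$. The lower bound on $f$ and the bound $s\le2$ follow.

It remains to check that $s\ge Q+\varepsilon$. For $x>0$ we have $s\ge1-G+3\varepsilon\ge Q+\varepsilon$. For $x\le0$ we have $s\ge3\varepsilon-Q\ge Q+\varepsilon$. $\square$

### A.3 The Minimum over Subsamples

This step applies to i.i.d. observations in any space. Arrange $4d$ observations in $d$ groups of four, and *reserve* the first member $X_j$ of group $j$. A *selection* $Y$ picks one of the other three members from each group, uniformly and independently. For $T\subseteq[d]$, the subsample $(X_T,Y_{-T})$ uses $X_j$ for $j\in T$ and $Y_j$ elsewhere.

Given an integer $w\ge1$, draw $4^w$ selections independently and set

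$$L=\min_{\text{drawn }Y}\ \min_{|T|\le w}\ h(X_T,Y_{-T}).$$

Extremes of subsample estimates have been used for inference under symmetry or a bound on the median bias (Hartigan, 1969; Kuchibhotla et al., 2024). The next lemma needs neither condition.

**Lemma 3.** *Let $h=\theta+\sum_{\emptyset\ne U\subseteq[d]}h_U$, where $h_U$ depends only on the arguments in $U$ and has mean zero in each of them. Suppose $|h_U|\le\eta\lambda^{|U|}$ with $\eta,\lambda>0$, and put $\kappa=d\lambda^2$. Then $\mathbb EL\le\theta$, and*

$$\mathbb P[L>\theta+\eta]\le80\lambda w+4e^{\kappa/2}2^{-w/6},\tag{5}$$

$$\mathbb E(L-\theta)^2\le8^w\sum_{U\ne\emptyset}3^{|U|}\,\mathbb Eh_U^2.\tag{6}$$

**Proof.** We have $L\le h(Y)$ for the first selection, so $\mathbb EL\le\theta$.

For (5), put $H=(h-\theta)/\eta$ and $\psi=\mathbf 1[L>\theta+\eta]$. By orthogonality, $\mathbb EH(X)^2\le(1+\lambda^2)^d\le e^\kappa$. Let $\mathcal B$ be the event $\{\psi=1,\ H(X)\le1\}$, and let $\beta=\mathbb P[\mathcal B]$. Pointwise,

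$$\psi\le H(X)\psi+(1+|H(X)|)\mathbf 1_{\mathcal B}.$$

By Cauchy–Schwarz,

$$\mathbb E\psi\le\mathbb E[H(X)\psi]+2e^{\kappa/2}\sqrt\beta.\tag{7}$$

*Step 1: $\beta\le4\cdot2^{-w/3}$.* Observations within a group are exchangeable. We may therefore take the vector $x$ of reserved positions to be uniform on $\{0,1,2,3\}^d$. Given $x$, the position vectors $y$ of the selections are independent and uniform subject to $y_j\ne x_j$ for all $j$.

Condition on all $4d$ observations, and let $A$ be the set of position vectors at which $H\le1$. We use the notation of Lemma 4 below. On $\mathcal B$, we have $x\in A$ and $\mathrm{dist}_A(x,y)>w$ for every drawn $y$. Let

$$F=\{x\in A:\ \mathbb P[\mathrm{dist}_A(x,y)\le w\mid x]\le2^{-w}\}.$$

Since $F\subseteq A$, Lemma 4 gives

$$\nu(F)^4\le\mathbb E\big[\mathbf 1_F(x)2^{-\mathrm{dist}_A(x,y)}\big]\le2^{1-w}\nu(F).$$

Thus $\nu(F)\le2^{(1-w)/3}$. For $x\in A\setminus F$, all drawn $y$ have distance above $w$ with probability at most $(1-2^{-w})^{4^w}\le2^{-w}$. Adding the two bounds proves the claim.

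*Step 2: $\mathbb E[H(X)\psi]\le80\lambda w$ when $40\lambda w\le1$.* We use Håstad's (1986) switching lemma, as stated by O'Donnell (2014, §4.4):

> Let $\Psi:\{\pm1\}^d\to\{0,1\}$ be a CNF of width at most $w$. Independently leave each variable free with probability $p$, and otherwise fix it uniformly. The restricted function has decision-tree depth at least $k$ with probability at most $(5pw)^k$.

Write $\widehat\Psi(U)=\mathbb E_\sigma[\Psi(\sigma)\prod_{j\in U}\sigma_j]$. A tree of depth $k$ has Fourier $\ell_1$ norm at most $2^k$. The coefficient of the restricted function at $U$ has mean $p^{|U|}\widehat\Psi(U)$. Taking $p=1/(20w)$ gives an estimate due to Mansour (1995):

$$\sum_U(20w)^{-|U|}|\widehat\Psi(U)|\le\sum_{k\ge0}2^k4^{-k}=2.\tag{8}$$

Return to the original arrangement, and condition on the unreserved observations and the selections. Then $\psi=\psi(X)$ is a conjunction of conditions that each involve at most $w$ of the $X_j$. Take independent copies $X^+,X^-$ of $X$, and define

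$$\Psi(\sigma)=\psi(X_1^{\sigma_1},\dots,X_d^{\sigma_d}).$$

For fixed $X^+$ and $X^-$, this is a CNF of width at most $w$.

If $\sigma_j=-1$ for some $j\in U$, then $\Psi(\sigma)$ does not involve $X_j^+$, so $\mathbb E[h_U(X^+)\Psi(\sigma)]=0$. For all other $\sigma$, this expectation equals $\mathbb E[h_U(X)\psi(X)]$. Consequently

$$\mathbb E[h_U(X)\psi(X)]=2^{|U|}\,\mathbb E[h_U(X^+)\widehat\Psi(U)].$$

Using $|h_U|\le\eta\lambda^{|U|}$ and (8), we obtain

$$\mathbb E[H(X)\psi]\le\mathbb E\sum_{U\ne\emptyset}(2\lambda)^{|U|}|\widehat\Psi(U)|\le80\lambda w.$$

Substituting both steps into (7) proves (5). If $40\lambda w>1$, then (5) is trivial.

*Step 3: proof of (6).* Fix the positions of one selection, so that $X$ and $Y$ are independent samples. Put

$$\Delta_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\big(h(X_R,Y_{-R})-\theta\big).$$

Then $h(X_T,Y_{-T})-\theta=\sum_{S\subseteq T}\Delta_S$. By Cauchy–Schwarz,

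$$\max_{|T|\le w}\big(h(X_T,Y_{-T})-\theta\big)^2\le2^w\sum_{S\subseteq[d]}\Delta_S^2.$$

The component $h_U$ cancels from $\Delta_S$ unless $S\subseteq U$. The remaining terms $h_U(X_R,Y_{U\setminus R})$ are pairwise orthogonal, because they involve different sets of independent observations and are centered in each. Hence $\mathbb E\Delta_S^2=2^{|S|}\sum_{U\supseteq S,\,U\ne\emptyset}\mathbb Eh_U^2$. Summing over $S$ and over the $4^w$ selections gives (6). $\square$

### A.4 Reaching a Set with Few Reserved Seeds

Replacing a large witness by a small fragment of it is an idea from Alweiss et al. (2021) and Park and Pham (2024). The inequality we need resembles reverse hypercontractivity (Mossel et al., 2013), and we prove it by induction in the manner of Talagrand (1995).

Let $\nu$ be the uniform measure on $\{0,1,2,3\}^d$. Draw $x\sim\nu$, and then draw $y$ uniformly subject to $y_j\ne x_j$ for all $j$. Define

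$$\mathrm{dist}_B(x,y)=\min\{|T|:(x_T,y_{-T})\in B\},\qquad\min\emptyset=\infty.$$

**Lemma 4.** *For all $A,B\subseteq\{0,1,2,3\}^d$,*

$$\mathbb E\big[\mathbf 1_A(x)2^{-\mathrm{dist}_B(x,y)}\big]\ge\nu(A)^2\nu(B)^2.$$

**Proof.** The case $d=0$ is immediate. For $d\ge1$, let $A_i,B_i$ be the slices with last coordinate $i$, and let $a_i,b_i$ be their densities. A bar denotes the average over the four values of $i$.

Given $(x_d,y_d)=(i,j)$, the distance to $B$ is at most $\mathrm{dist}_{B_j}$ and at most $1+\mathrm{dist}_{B_i}$, both computed on the first $d-1$ coordinates. By induction, the expectation is at least $\overline{a^2q}$, where

$$q_i=\frac13\sum_{j\ne i}\max\{b_j^2,\ b_i^2/2\}.$$

We may assume $b\ne0$. Since $\bar a^2\le\overline{a^2q}\cdot\overline{1/q}$, it suffices to show that $\overline{1/q}\le\bar b^{-2}$. This inequality is homogeneous, so we rescale to $\overline{b^2}=1$. Then $q_i\ge\max\{(4-b_i^2)/3,\ b_i^2/2\}$, and we claim that

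$$\frac1{q_i}\le1+\frac{b_i^2-1}3+(b_i-1)^2.$$

If $b_i^2\ge2$, the left side is at most 1 and the claim holds. If $b_i^2<2$, it follows from

$$\frac3{4-b_i^2}=1+\frac{b_i^2-1}3+\frac{(b_i-1)^2(b_i+1)^2}{3(4-b_i^2)}$$

and $(b_i+1)^2<6<3(4-b_i^2)$.

Averaging the claim gives $\overline{1/q}\le3-2\bar b\le\bar b^{-2}$, where the last step is the AM–GM inequality. $\square$

## B Proof of Theorem 2

**Formal Setup.** In this appendix, $\Lambda=\log(N/\varepsilon)$. Suppose that $\delta$ violates the stated bound, with $c$ sufficiently small.

We use one finetuning run per model and independent correctness indicators. The larger size has accuracy $1/2$ on every instance. The smaller has accuracy $1/2+\mu_i$, with $\mu_i\notin(0,\delta)$.

Then $\mathrm{Decay}_\delta=\mathrm{Decay}$, so $\mathbb E(\mathrm{Decay}-L)_+\le9\varepsilon$. If $\mathbb EL\le\mathrm{Decay}$, then also $\mathbb E(L-\mathrm{Decay})_+\le9\varepsilon$. Under either form of validity, every $r\ge36\varepsilon$ therefore satisfies

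$$\mathbb P[L>\mathrm{Decay}+r]\le\tfrac14,\qquad\mathbb P[L<\mathrm{Decay}-r]\le9\varepsilon/r.\tag{9}$$

**Proof.** First suppose $N\le\varepsilon^{-1/2}$. Compare $\mu=0$ with $\mu=(\delta,0,\dots,0)$, and take $r=1/(3N)$. By (9), the event $\{L\le r\}$ has probability at least $3/4$ under the first law and at most $27\sqrt\varepsilon$ under the second. The data-processing inequality for KL divergence gives

$$4n\delta^2\ge-\frac n2\log(1-4\delta^2)\ge\frac34\log\frac1{27\sqrt\varepsilon}-\log2\ge\frac\ell4.$$

Our assumption implies $\delta\le2c\sqrt{\ell/n}$, which is a contradiction.

Now suppose $N>\varepsilon^{-1/2}$. We use moment matching, following Lepski et al. (1999) and Cai and Low (2011). Put

$$m=\min\{n,\lceil2\Lambda\rceil\},\qquad a=\tfrac1{16}\sqrt{m/n},\qquad\gamma=\frac{\delta}{2a}.$$

Our assumption gives $\delta\sqrt{nm}\le3c\ell$, and hence $m\gamma\le24c\ell$. It also gives $\delta\le a$: use $\delta\le c$ if $m=n$, and $m\ge2\ell$ otherwise.

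*Two priors.* Let $E\le1$ be the error of the best uniform approximation to $\mathrm{sign}(x)$ on $K=\{\delta/2\le|x|\le a\}$ by a polynomial $g$ of degree at most $m$. We may take $g$ odd. Then $1-g^2$ has degree at most $m$ in $x^2$, equals 1 at zero, and is bounded by $3E$ on $K$. The extremal growth property of the Chebyshev polynomial $T_m$ gives

$$1\le3E\,T_m\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)\le3E\Big(\frac{1+\gamma}{1-\gamma}\Big)^m\le3Ee^{3m\gamma}.$$

For small $c$, this implies $E\ge\varepsilon^{1/8}/3$.

By Hahn–Banach and Riesz representation, some signed measure on $K$ of norm 1 annihilates all polynomials of degree at most $m$ and integrates $\mathrm{sign}$ to $E$. Double its negative and positive parts and shift them by $\delta/2$. This gives probability measures $\pi_0,\pi_1$ on $[-2a,2a]\setminus(0,\delta)$ with the same first $m$ moments. Their masses $p_0,p_1$ on $(0,\infty)$ satisfy $p_1-p_0=E$.

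*The priors are indistinguishable.* Draw the $\mu_i$ independently from $\pi_b$, for $b\in\{0,1\}$. Code the smaller size's outcomes on one instance as $\sigma\in\{\pm1\}^n$. Given $\mu_i$, their density with respect to the uniform law is $\prod_j(1+2\mu_i\sigma_j)$. By Parseval's identity, the squared $L^2$ distance between the two mixture densities is at most

$$4\sum_{m<k\le n}\binom nk(4a)^{2k}\le4\sum_{m<k\le n}(e/16)^k.$$

The total variation distance for one instance is thus zero if $m=n$, and at most $2^{-m}$ otherwise. For all $N$ instances it is at most $N2^{-2\Lambda}\le\varepsilon$.

*The statistic distinguishes them.* Take $r=E/5$. By Chebyshev's inequality, $|\mathrm{Decay}-p_b|>r$ has probability at most $1/(4Nr^2)=O(\varepsilon^{1/4})$. By (9), the event $\{L>p_0+2r\}$ has probability at most $1/4+O(\varepsilon^{1/4})$ under $\pi_0$, and at least $1-O(\varepsilon^{1/4})$ under $\pi_1$. This contradicts the total variation bound. $\square$

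## C Proof of Proposition 1

(i) On each instance, the baseline in (1) applies the same threshold rule as the discovery count, after half of the smaller models have been exchanged with half of the larger ones. This changes the law of $n$ of the $2n$ independent indicators.

Each changed coordinate has Hellinger affinity $\sqrt{1-\delta^2}$. By Le Cam's inequality, the total variation distance between the two samples is at most $1-\frac12(1-\delta^2)^n$. This bounds the expected difference at each $t$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to both empirical distribution functions, handles the maximum over $t$.

(ii) Let $P_1$ be the law of one instance's $2n$ indicators in the example, and let $P_0$ be their law when both accuracies are $1/2$. Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le\delta\sqrt n\le1/2$.

Let $Q_0$ be the normalization of $\min(P_0,P_1)$, and let $Q_1=2P_1-Q_0$. These are probability measures with $Q_b\le2P_b$ and $(Q_0+Q_1)/2=P_1$.

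Draw independent fair labels $b_i\in\{0,1\}$, and toss one further fair coin. On heads, sample the instances independently from $Q_{b_i}$. On tails, sample them independently from $2P_{b_i}-Q_{b_i}$.

Given the labels, instance $i$ has law $P_{b_i}$ and $\mathrm{Decay}=\langle b_i\rangle$. The validity of $L$ and Hoeffding's inequality give $\mathbb P[L>2/3]\le\alpha+e^{-N/18}$. Given only that the coin shows heads, the data have law $P_1^{\otimes N}$. Heads has probability $1/2$, so the claim follows. $\square$
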